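# Trading barrier steepness for handicap in kernel function based interior-point methods for horizontal linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The published iteration bounds of kernel function based interior-point methods for $P_*(\kappa)$-horizontal linear complementarity problems are at best linear in the handicap $\kappa$. We ask whether a steeper barrier can pay for a larger handicap, and show that it can. We consider the standard large-update method, with $\kappa$ known and a strictly feasible start in a wide neighborhood of the central path. For the doubly exponential kernels of Lee, Cho and Cho, a steepness chosen according to $\kappa$ and a constant step size give $\mathcal O((1+\kappa)^{5/6}\sqrt{n\Lambda})$ Newton steps per update, where $\Lambda=1+\log(n\sqrt{1+4\kappa})$. For a new eligible kernel we obtain $\mathcal O((1+\kappa)^{2/3}\sqrt n)$ with one step size and $\mathcal O(n\sqrt{1+\kappa}\log(2\Lambda))$ with two. These two bounds improve the respective terms of the bound of Ma, Végh and Vladu, the second provided that $\log\Lambda=o(n^{1/8})$.

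## 1 Introduction

Let $M,N\in\mathbf R^{n\times n}$ and $q\in\mathbf R^n$. The horizontal linear complementarity problem (HLCP) asks for $(x;s)\in\mathbf R^{2n}$ with

$$-Mx+Ns=q,\qquad xs=0,\qquad (x;s)\ge0. \tag{1}$$

We assume that $\{M,N\}$ is a $P_*(\kappa)$-pair for a given $\kappa\ge0$, that is,

$$-My+Nz=0\quad\Longrightarrow\quad y^Tz\ge-4\kappa\sum_{i}[y_iz_i]_+. \tag{2}$$

The least such $\kappa$ is the handicap of the pair.

Kojima *et al.* [2] introduced the $P_*(\kappa)$ class and gave interior-point methods (IPMs) for it. Miao [3] obtained a predictor-corrector method with $\mathcal O((1+\kappa)\sqrt n)$ iterations per constant-factor reduction of the gap. Bai *et al.* [4] introduced eligible kernel functions for linear optimization. Wang and Bai [5] and Lesaja and Roos [6] analyzed kernel methods for $P_*(\kappa)$ problems. Lee *et al.* [1], building on [7], used barrier terms that are exponentials of exponentials, with a steepness parameter $p$. For $p$ of order $\log n$ they proved the large-update bound

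$$\mathcal O\Bigl((1+2\kappa)\sqrt n\,\log n\,\log\frac{n\mu^0}{\epsilon}\Bigr).$$

For larger $p$ their estimate grows in proportion to $p$. Ai and Zhang [8] took different step lengths for the positive and negative parts of the centering residual, and Potra [9] extended this to $P_*(\kappa)$-HLCPs. All these bounds are linear in $\kappa$.

Recently Ma *et al.* [10] broke the linear dependence. Using weights derived from a theorem of Rump [11], they showed that

$$\mathcal O\bigl(\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\}\bigr) \tag{3}$$

Newton steps with small updates reduce the gap by a constant factor. This is the best published bound that we know.

The kernels of [1] can be made arbitrarily steep, but the analysis there has no use for steepness beyond $\log n$. This suggests a question: *can the surplus steepness be spent on the handicap?* We show that it can, without changing the search direction, the update or the stopping test. We also construct a kernel $\psi_3$ for which the gain is larger. Table 1 lists the results. They assume that $\kappa$ is known and that the starting point satisfies (5) below.

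**Table 1 Iteration bounds, omitting the factor $\log(n\mu^0/\epsilon)$**

| kernel | step size | bound | source |
|---|---|---|---|
| $\psi_1,\psi_2$ of [1] | default | $\mathcal O((1+\kappa)\sqrt n\log n)$ | [1] |
| $\psi_1,\psi_2$ of [1] | constant | $\mathcal O((1+\kappa)^{5/6}\sqrt{n\Lambda})$ | Theorem 4.1 |
| $\psi_3$ | constant | $\mathcal O((1+\kappa)^{2/3}\sqrt n)$ | Theorem 4.2 |
| $\psi_3$ | two values | $\mathcal O(n\sqrt{1+\kappa}\log(2\Lambda))$ | Theorem 4.3 |

The smaller of the last two bounds is of lower order than (3) whenever $n,\kappa\to\infty$ with $\log\log\kappa=o(n^{1/8})$. For $\kappa=n$, for example, (3) is $\mathcal O(n^{3/2})$. The kernels of [1] then give $\mathcal O(n^{4/3}\sqrt{\log n})$, and $\psi_3$ gives $\mathcal O(n^{7/6})$.

The insight that Newton errors are cheaper to correct than their Euclidean norm suggests is that of [10]. We exploit it differently, by applying (2) to a Gaussian combination of consecutive steps. The randomness occurs only in the proof. The angle formula used there is classical and familiar from hyperplane rounding [12]. The kernel $\psi_3$ produces a smooth analogue of the Ai–Zhang direction [8], and is built from the smoothing function of Chen and Harker [13].

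Section 2 recalls the algorithm. Section 3 presents the kernel functions and the estimates for consecutive steps. Section 4 derives the iteration bounds.

Notation: $I=\{1,\dots,n\}$, $\mathbf e$ is the all-one vector, $[t]_+=\max\{t,0\}$, and $\|\cdot\|$ is the Euclidean norm. Products, powers and inequalities of vectors are componentwise. We put

$$K:=\sqrt{1+4\kappa},\qquad \Lambda:=1+\log(nK).$$

## 2 Preliminaries

A kernel function is a twice differentiable $\psi:(0,\infty)\to[0,\infty)$ with $\psi(1)=\psi'(1)=0$ and $\psi''>0$ that tends to infinity at $0$ and at $\infty$. For a strictly feasible $(x;s)$ and $\mu>0$, let

$$v:=\sqrt{\frac{xs}{\mu}},\qquad d:=\sqrt{\frac xs},\qquad \Psi(v):=\sum_{i}\psi(v_i).$$

The search direction is the solution of

$$-M\Delta x+N\Delta s=0,\qquad s\Delta x+x\Delta s=-\mu v\nabla\Psi(v), \tag{4}$$

which exists and is unique for every $P_*(\kappa)$-pair [1, Corollary 2.4]. The scaled directions $d_x:=\Delta x/(\sqrt\mu\,d)$ and $d_s:=d\,\Delta s/\sqrt\mu$ satisfy $d_x+d_s=-\nabla\Psi(v)$.

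**Algorithm 1 Generic large-update algorithm**

```
Input: τ > 0, ε > 0, 0 < θ < 1, μ⁰ > 0, a strictly feasible (x; s).
μ := μ⁰
while nμ ≥ ε do
    μ := (1 − θ)μ
    while Ψ(v) > τ do
        solve (4) and choose a step size α
        (x; s) := (x; s) + α(Δx; Δs)
```

We count inner iterations, in exact arithmetic. Each solves (4) once.

Throughout, $\theta\in(0,1)$ and $\sigma>0$ are fixed, $\tau=\sigma n$, and $\epsilon\le n\mu^0/2$. The starting point is assumed to satisfy

$$xs\ge\mu^0\mathbf e,\qquad \Psi\bigl(\sqrt{xs/\mu^0}\bigr)\le\tau. \tag{5}$$

All our kernels satisfy $\psi(t)\le(t^2-1)/2$ for $t\ge1$. Hence (5) holds with $\mu^0=\min_ix_is_i$ at every strictly feasible point with $x^Ts\le(1+2\sigma)n\min_ix_is_i$. This wide neighborhood does not depend on $\kappa$ or on the steepness.

The letter $C$ denotes positive constants that depend only on $\theta$ and $\sigma$ and may change from line to line. The constants in $\mathcal O(\cdot)$ also depend only on $\theta$ and $\sigma$.

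## 3 Kernel functions and step estimates

Table 2 lists the two kernels of [1] and the new one.

**Table 2 Kernel functions**

| $j$ | $\psi_j(t)$ | parameters |
|---|---|---|
| 1 | $\frac{e(t^2-1)}2+\frac{e^{p(g_1(t)-e)}-1}{pr}$, where $g_1(t)=e^{t^{-r}}$ | $p,r\ge1$ |
| 2 | $\frac{t^2-1}2+\frac{e^{p(g_2(t)-1)}-1}{pr}$, where $g_2(t)=e^{t^{-r}-1}$ | $p,r\ge1$ |
| 3 | $\frac{t^2-1}2-\int_1^t\bigl(y(u)+\sqrt{1+y(u)^2}\bigr)du$, where $y(t)=\frac p2(t^{-2}-1)$ | $p\ge2$ |

**Remark 3.1** Since $g_1=eg_2$, we have $\psi_1(t;p,r)=e\,\psi_2(t;ep,r)$. The two classes therefore generate the same iterates after $p$, $\tau$ and $\alpha$ are rescaled by factors of $e$. We treat only $\psi_2$, and take $r=1$.

For $\psi_2$ and $\psi_3$ we write $\psi'(t)=t-b(t)$. The function $b$ is positive and decreasing, and $b(1)=1$. Consequently

$$\psi(t)\ge\tfrac12(t-1)^2\quad(t>0),\qquad \psi(t)\le\tfrac12(t^2-1)\quad(t\ge1),\qquad \psi(t)\le\int_t^1b\quad(t\le1). \tag{6}$$

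The next lemma shows that $\psi_3$ belongs to the class studied in [1, 4]. It is not used later.

**Lemma 3.2** *The function $\psi=\psi_3$ is an eligible kernel function. That is, for $t>0$,*

(a) $t\psi''+\psi'>0$, (b) $t\psi''-\psi'>0$, (c) $\psi'''<0$, (d) $2(\psi'')^2-\psi'\psi'''>0$.

*Proof* Let $z=\sqrt{1+y^2}$. Then $b=y+z$, and

$$b'=\frac{by'}z<0,\qquad b''=\frac{(y')^2}{z^3}+\frac{by''}z>0.$$

This gives (b) and (c). It also gives (a) and (d) for $t\ge1$, where $\psi'\ge0$.

Let $t<1$. Then $b\ge1+y\ge t^{-2}$, so $\psi(t)\to\infty$ as $t\to0$. Moreover $z\le1+y\le\frac p2t^{-2}$. Hence $-tb'/b\ge2$, which gives (a). Since $b-1\ge y\ge2(1-t)$,

$$\frac{(b-t)b''}{(b')^2}\le\frac{b-t}{b^2}+\frac{zy''}{(y')^2}\le\frac{3(b-1)}{2b^2}+\frac32\le\frac{15}8.$$

As $\psi'\psi'''=(b-t)b''$ and $\psi''>|b'|$, this proves (d). □

**Lemma 3.3**

(i) *For $\psi_2$ we have $-b'(t)/b(t)\le20p$ if $t\ge\frac12$, and $-b'(t)/b(t)\ge p/7$ if $t\le2$.*

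(ii) *For $\psi_3$ we have $b(t)\ge2p(1-t)$ if $t\le1$, and $b(t)\le1+4p[1-t]_+$ if $t\ge\frac34$.*

*Proof* For (i), $b(t)=e^{p(g_2(t)-1)}g_2(t)t^{-2}$. Thus $-b'/b=(pg_2(t)+1)t^{-2}+2t^{-1}$, which is decreasing. Evaluate it at $\frac12$ and at $2$.

For (ii), if $t\le1$ then $2y\le b\le1+2y$ and $2y=p(1-t)(1+t)t^{-2}$. If $t\ge1$ then $b\le1$. □

The following extension of (2) to families of vectors is our main tool. It shows that a relative perturbation $h_i$ is charged to the handicap only at third order, and on a set of small total perturbation it is not charged at all.

**Lemma 3.4** *Let $(y^j;z^j)$, $j\in J$, be finitely many vectors in $\mathbf R^{2n}$, all of whose linear combinations satisfy the inequality in* (2). *Put*

$$R_i:=\Bigl(\sum_j(y_i^j+z_i^j)^2\Bigr)^{1/2},\qquad Q_i:=\Bigl(2\sum_j\bigl((y_i^j)^2+(z_i^j)^2\bigr)\Bigr)^{1/2}.$$

*Suppose that $R_i\le\rho_i+h_iQ_i$ for all $i$, where $\rho,h\ge0$. If $B\subseteq I$ and $\sum_{i\in B}h_i\le\frac1{40}$, then*

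$$\|Q\|^2\le96K^2\Bigl(\|\rho\|^2+\sum_{i\notin B}h_i^3Q_i^2\Bigr).$$

*Proof* Regard $y_i$ and $z_i$ as vectors in $\mathbf R^J$, and let $\gamma$ be a standard Gaussian vector in $\mathbf R^J$. Put

$$U_i=\gamma^T(y_i+z_i),\qquad V_i=\gamma^T(y_i-z_i),$$

and let $E_i$ be the event $(\gamma^Ty_i)(\gamma^Tz_i)>0$. Applying (2) to the combination with coefficients $\gamma$ gives

$$\sum_i(U_i^2+V_i^2)\le2\sum_iU_i^2+4\kappa\sum_iU_i^2\,1_{E_i}. \tag{7}$$

If $y_i$ or $z_i$ vanishes, then $E_i$ is empty. Otherwise $\Pr(E_i)=\phi/\pi$, where $\phi$ is the angle between $y_i$ and $-z_i$. For $\phi\le\pi/2$ we have $R_i^2\ge\frac12Q_i^2(1-\cos\phi)\ge Q_i^2\phi^2/\pi^2$. For $\phi>\pi/2$ we have $R_i^2\ge\frac12Q_i^2$. Therefore, whenever $Q_i>0$,

$$\Pr(E_i)\le\sqrt2\,R_i/Q_i.$$

Let $\gamma'$ be the projection of $\gamma$ onto the span of $y_i$ and $z_i$. The event $E_i$ depends only on the direction of $\gamma'$, which is independent of its length. Since $U_i^2\le R_i^2\|\gamma'\|^2$ and $\mathbb E\|\gamma'\|^2\le2$,

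$$\mathbb E[U_i^21_{E_i}]\le2R_i^2\Pr(E_i).$$

Let $G=\{i:\rho_i<h_iQ_i\}$. For $i\notin G$ we have $\mathbb EU_i^2=R_i^2\le4\rho_i^2$. For $i\in G$ we have $R_i\le2h_iQ_i$, so $\Pr(E_i)\le3h_i$ and $\mathbb E[U_i^21_{E_i}]\le24h_i^3Q_i^2$.

Let $E$ be the event that no $E_i$ with $i\in B\cap G$ occurs. Its complement has probability at most $\frac1{12}$. A centered Gaussian $Z$ has $\mathbb EZ^4=3(\mathbb EZ^2)^2$, so the Cauchy–Schwarz inequality gives $\mathbb E[Z^21_E]\ge\frac12\mathbb EZ^2$. Multiply (7) by $1_E$ and take expectations. With $H=\sum_{i\notin B}h_i^3Q_i^2$, we get

$$\tfrac12\|Q\|^2\le2\|R\|^2+16\kappa\|\rho\|^2+96\kappa H.$$

Finally, $h_i^2\le\frac1{16}$ for $i\in B$, and $h_i^2\le\frac1{16}+4h_i^3$ for every $i$. Hence $2\|R\|^2\le4\|\rho\|^2+\frac14\|Q\|^2+16H$, and the claim follows. □

We now fix one inner loop and number its iterates $v^0,v^1,\dots$. For step $j$, of size $\alpha_j\in(0,1]$, put

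$$\xi^j:=\alpha_jd_x^j,\qquad \zeta^j:=\alpha_jd_s^j,\qquad m^j:=\sqrt{2\bigl((\xi^j)^2+(\zeta^j)^2\bigr)},$$

$$f^j:=\xi^j+\zeta^j=\alpha_j\bigl(b(v^j)-v^j\bigr).$$

Thus $|f^j|\le|\xi^j|+|\zeta^j|\le m^j$. Quantities with a negative index are zero.

For $0<\eta\le\frac14$, we call the loop *$\eta$-regular up to $k$* if $v^0\ge\mathbf e$ and

$$v^j\ge(1-\theta/4)\mathbf e,\qquad \|m^j\|\le\eta\qquad(0\le j<k).$$

No bound on step $k$ itself is included.

**Lemma 3.5** *Let the loop be $\eta$-regular up to $k$, and let $0\le j<k$. Then iterate $j+1$ is strictly feasible, and*

$$v^j+\tfrac12f^j-(m^j)^2\le v^{j+1}\le v^j+\tfrac12f^j,\qquad |\log(d^{j+1}/d^j)|\le m^j.$$

*Proof* Fix a coordinate and omit the indices. The step multiplies $x$ by $1+\xi/v$ and $s$ by $1+\zeta/v$. Since $v\ge\frac34$ and $m\le\frac14$, both $|\xi|/v$ and $|\zeta|/v$ are below $\frac14$. This gives positivity. It also gives the bound for $d$, because $|\log(1+t)|\le\frac43|t|$ for $|t|\le\frac14$.

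The new value of $v^2$ is $(v+\frac12f)^2-\frac14(\xi-\zeta)^2$. Here $v+\frac12f\ge\frac58$ and $(\xi-\zeta)^2\le m^2$, which gives the bounds for $v^{j+1}$. □

**Lemma 3.6** *Let the loop be $\eta$-regular up to $k$, and let $W_0,\dots,W_L>0$. Put*

$$Q_i:=\Bigl(\sum_{u=0}^LW_u^2(m_i^{k-u})^2\Bigr)^{1/2},\qquad D_i^u:=\sum_{l=1}^um_i^{k-l}.$$

*Suppose that, for all $i$, $D_i^L\le\frac12$ and*

$$\Bigl(\sum_{u=0}^LW_u^2\bigl(|f_i^{k-u}|+2D_i^um_i^{k-u}\bigr)^2\Bigr)^{1/2}\le\rho_i+h_iQ_i, \tag{8}$$

*where $\rho,h\ge0$. If $\sum_{i\in B}h_i\le\frac1{80}$, then*

$$\|Q\|^2\le CK^2\Bigl(\|\rho\|^2+\sum_{i\notin B}h_i^3Q_i^2\Bigr).$$

*Proof* We express all steps in the scaling of iterate $k$. For $0\le u\le\min\{L,k\}$ let $\lambda^u=d^{k-u}/d^k$ and

$$y^u=W_u\lambda^u\xi^{k-u},\qquad z^u=W_u\zeta^{k-u}/\lambda^u.$$

Each $(d^ky^u;z^u/d^k)$ is a multiple of $(\Delta x^{k-u};\Delta s^{k-u})$. This common scaling preserves componentwise products, so every linear combination of the $(y^u;z^u)$ satisfies the inequality in (2).

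By Lemma 3.5, $|\log\lambda^u|\le D^u\le\frac12$. Hence

$$|y^u+z^u|\le W_u\bigl(|f^{k-u}|+2D^um^{k-u}\bigr),$$

and the vector $Q$ of Lemma 3.4 is componentwise within a factor $2$ of the present one. Apply Lemma 3.4 with $2h$ in place of $h$. □

Write $\Psi=\Psi^++\Psi^-$, where $\Psi^+$ collects the terms with $v_i\ge1$.

**Lemma 3.7** *There are constants $\eta_0,T_0>0$, depending only on $\theta$ and $\sigma$, with the following property. If the loop is $\eta$-regular up to $k$ and $\eta\le\eta_0$, then $\|v^k\|\le C\sqrt n$. If also $\sum_{j<k}\alpha_j\ge T_0$, then $\Psi^+(v^k)\le\tau/2$.*

*Proof* We have $\Psi\le\tau$ before the update, so (6) gives $\|v^0\|\le(\sqrt n+\sqrt{2\tau})/\sqrt{1-\theta}$.

If $v_i^j\ge1$, then $b(v_i^j)\le1$, and Lemma 3.5 gives $v_i^{j+1}-1\le(1-\alpha_j/2)(v_i^j-1)$. If $v_i^j<1$, it gives $v_i^{j+1}\le1+\eta$. In both cases

$$[v_i^{j+1}-1-\eta]_+\le(1-\alpha_j/2)[v_i^j-1-\eta]_+.$$

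Thus $X:=\|[v^k-\mathbf e]_+\|$ satisfies

$$X\le\sqrt n\Bigl(\eta+C\exp\bigl(-\tfrac12\textstyle\sum_{j<k}\alpha_j\bigr)\Bigr).$$

Both claims follow, since $\|v^k\|\le\sqrt n+X$ and $\Psi^+(v^k)\le\sqrt nX+X^2/2$ by (6). □

## 4 Application to the kernel functions

The three proofs share a scheme. For a suitable $\eta\le\eta_0$, we assume that the loop is $\eta$-regular up to $k$ and prove

$$v^k\ge(1-\theta/4)\mathbf e,\qquad \|m^k\|\le\eta. \tag{9}$$

By induction, all iterates of the loop are then strictly feasible. Since $1-\theta/4\ge\sqrt{1-\theta}$, the next loop again starts with $v^0\ge\mathbf e$. The first loop does so by (5).

By Lemma 3.7, the loop has ended once $\sum_{j<k}\alpha_j\ge T_0$ and $\Psi^-(v^k)\le\tau/2$. The number of loops is $\mathcal O(\log(n\mu^0/\epsilon))$. At no point do we need $\Psi$ to decrease in an individual step.

In each theorem, $c$ is a sufficiently large constant depending only on $\theta$ and $\sigma$. The constants $C$ do not depend on $c$.

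**Theorem 4.1** *Let a $P_*(\kappa)$-HLCP be given, under the assumptions of Section* 2. *Run Algorithm* 1 *with the kernel $\psi_2$ and*

$$r=1,\qquad p=cK^{4/3}\Lambda,\qquad \alpha=\frac1{100\,c\,K^{5/3}\sqrt{n\Lambda}}.$$

*Then all iterates are strictly feasible, and the number of iterations is*

$$\mathcal O\Bigl((1+\kappa)^{5/6}\sqrt{n\Lambda}\,\log\frac{n\mu^0}\epsilon\Bigr).$$

*The same bound holds for $\psi_1$, with the parameters rescaled as in Remark* 3.1.

*Proof* Put $\eta=1/(10\sqrt p)$. Since $1\le\Lambda\le\frac32nK^{2/3}$,

$$\frac1{100K^{1/3}\sqrt n}\le\alpha p\le\frac1{50},\qquad K^2n\alpha^2=\frac{\eta^2}{100c}. \tag{10}$$

Assume that the loop is $\eta$-regular up to $k$. For $0\le j\le k$, let $\beta_i^j:=\alpha b(v_i^j)$ be the barrier part of $f_i^j$.

*Step 1: A large $\beta_i^j$ requires recent motion of coordinate $i$.* We claim that, for every integer $\nu\ge1$,

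$$\beta_i^j\le\exp\Bigl(20p\sum_{l=1}^\nu(m_i^{j-l})^2\Bigr)\max\Bigl\{3\alpha,\frac{28}{p\nu}\Bigr\}. \tag{11}$$

Consider one coordinate in one step before step $k$, and let $t=v+\frac12f$. By Lemmas 3.5 and 3.3(i), the next value of $\beta$ is at most $\alpha b(t)e^{20pm^2}$.

If $\beta\ge2\alpha$, then $v<1$ and $v+\beta/4\le t\le2$. Hence $b(t)\le b(v)e^{-p\beta/28}$, and so $1/(\alpha b(t))\ge1/\beta+p/28$.

If $\beta<2\alpha$, then $b(t)\le3$. Indeed, for $v\ge2$ we have $t\ge1$. For $v<2$ we have $t\ge v-\alpha$, so $b(t)\le2e^{20p\alpha}\le3$.

In both cases

$$\frac1{\beta_{\rm new}}\ge e^{-20pm^2}\min\Bigl\{\frac1\beta+\frac p{28},\ \frac1{3\alpha}\Bigr\}.$$

Iterating over the last $\nu$ steps proves (11). If $\nu>j$, we iterate from index $0$ and use $\beta_i^0\le\alpha$.

*Step 2: Consequences for the iterates.* Since $20p\eta^2=\frac15$, the case $\nu=1$ of (11) gives $\beta_i^j\le35/p$. By Lemma 3.3(i) and (10),

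$$1-v_i^k\le\frac7p\log\frac{35}{\alpha p}\le\frac Cc.$$

For large $c$ this is the first half of (9).

Call $\beta_i^j$ *high* if it exceeds $4\alpha$. By (11),

$$\beta_i^j\text{ high and }\beta_i^j>\frac{35}{p\nu}\quad\Longrightarrow\quad\sum_{l=1}^\nu(m_i^{j-l})^2>\eta^2. \tag{12}$$

The sums on the right add up to at most $\nu\eta^2$ over all $i$, so fewer than $\nu$ indices satisfy the left side. For fixed $j$, the $\nu$th largest high value is therefore at most $35/(p\nu)$. Hence

$$\sum_{i:\ \beta_i^j\text{ high}}\beta_i^j\le\frac{35\Lambda}p. \tag{13}$$

For $t\le1$, (6) and Lemma 3.3(i) give $\psi(t)\le7b(t)/p$. Using (13) and (10), we obtain

$$\Psi^-(v^k)\le\frac{28n}p+\frac{245\Lambda}{\alpha p^2}\le\frac{Cn}c\le\frac\tau2. \tag{14}$$

*Step 3: Splitting the high values.* We shall use Lemma 3.6 with

$$L=\lfloor\sqrt p\rfloor,\qquad W_u=(1+u)^{-2},\qquad B=\emptyset.$$

For $u\le L$ we have $D_i^u\le u\eta\le\frac1{10}$.

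Let $\beta=\beta_i^{k-u}$ be high, with $0\le u\le L$. Put $\nu=\lceil36/(p\beta)\rceil\le72/(p\beta)$, so that (12) applies. Call $\beta$ *recent* if $u+\nu\le L$, and *old* otherwise.

If $\beta$ is recent, then (12) gives $Q_i\ge\eta W_{u+\nu}\ge\eta\,(2\nu(1+u))^{-2}$. Therefore

$$\frac{(W_u\beta)^3}{Q_i}\le\frac{C\beta}{p^{3/2}(1+u)^4}. \tag{15}$$

If $\beta$ is old, then $(1+u)\nu\ge u+\nu>\sqrt p$. Thus $\beta\le72(1+u)p^{-3/2}$, and

$$(W_u\beta)^2\le\frac{72\beta}{p^{3/2}(1+u)^3}. \tag{16}$$

*Step 4: The length of step $k$.* We have $|f_i^j|\le\alpha v_i^j+\beta_i^j$. So the left side of (8) is at most $\rho_i+R_i'+R_i''$, where

$$\rho_i^2=\sum_uW_u^2\bigl(\alpha v_i^{k-u}+4\alpha+\beta_i^{k-u}1_{\rm old}\bigr)^2,$$

$$R_i'=\sum_uW_u\beta_i^{k-u}1_{\rm recent},\qquad R_i''=2\eta\Bigl(\sum_uu^2W_u^2(m_i^{k-u})^2\Bigr)^{1/2}.$$

Take $h_i=(R_i'+R_i'')/Q_i$. If $Q_i=0$, then $R_i'=R_i''=0$. In that case we take $h_i=0$ and omit $i$ from the sums that have $Q_i$ in the denominator.

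Lemma 3.7, (13) and (16) give

$$\|\rho\|^2\le C\bigl(n\alpha^2+\Lambda p^{-5/2}\bigr).$$

Minkowski's inequality in $\ell_3$, with (13) and (15), gives

$$\sum_i\frac{(R_i')^3}{Q_i}\le C\Lambda p^{-5/2}\Bigl(\sum_u(1+u)^{-4/3}\Bigr)^3\le C\Lambda p^{-5/2}.$$

Hölder's inequality gives $(R_i'')^3\le8\eta^3Q_i\sum_uu^3W_u^2(m_i^{k-u})^2$. Hence

$$\sum_i\frac{(R_i'')^3}{Q_i}\le8\eta^5\sum_{u=1}^L\frac1u\le C\Lambda p^{-5/2}\log c.$$

Now $K^2\Lambda p^{-3/2}\le c^{-3/2}$. Lemma 3.6 and (10) therefore yield

$$\|m^k\|^2\le\|Q\|^2\le C\eta^2\bigl(c^{-1}+c^{-3/2}\log c\bigr)\le\eta^2$$

for large $c$. This completes (9). By (14), each loop has at most $\lceil T_0/\alpha\rceil$ iterations. □

Under $\psi_2$, a coordinate pushed below $1$ can take many steps to recover, which is why the proof used slowly decaying weights. Under $\psi_3$, one step suffices, apart from the new error it creates. Indeed, in a loop that is regular up to $k$, Lemmas 3.3(ii) and 3.5 give, for $j<k$,

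$$\alpha_j=\frac1p\quad\Longrightarrow\quad v_i^{j+1}\ge1-\frac1{2p}-(m_i^j)^2. \tag{17}$$

Lemma 3.3(ii) also shows that, whenever $v_i^j\ge\frac34$,

$$|f_i^j|\le\alpha_j\bigl(v_i^j+1+4p[1-v_i^j]_+\bigr). \tag{18}$$

**Theorem 4.2** *Let a $P_*(\kappa)$-HLCP be given, under the assumptions of Section* 2. *Run Algorithm* 1 *with the kernel $\psi_3$, $p=cK^{4/3}\sqrt n$ and $\alpha=1/p$. Then all iterates are strictly feasible, and the number of iterations is*

$$\mathcal O\Bigl((1+\kappa)^{2/3}\sqrt n\,\log\frac{n\mu^0}\epsilon\Bigr).$$

*Proof* Put $\eta=(cK)^{-1/3}$, and assume that the loop is $\eta$-regular up to $k$. For large $c$, (17) gives the first half of (9). By (17), (18) and $v^0\ge\mathbf e$,

$$|f_i^j|\le\alpha(v_i^j+3)+4(m_i^{j-1})^2\qquad(j\le k). \tag{19}$$

We use Lemma 3.6 with $L=\lceil\log K\rceil$ and $W_u=32^{-u}$. Then $W_L\le1/K$, and $D_i^L\le L\eta\le3c^{-1/3}\le\frac12$.

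Insert (19) into (8). Collect in $\rho_i$ the terms containing $\alpha$ and the single term $4W_L(m_i^{k-L-1})^2$. By Lemma 3.7,

$$\|\rho\|\le C\alpha\sqrt n+4\eta^2/K.$$

Since $m_i^{k-u}\le D_i^u$ for $u\ge1$, the remaining terms add up to at most $130\sum_{u=1}^LW_u(D_i^u)^2$.

To estimate this sum, let

$$A_i:=\Bigl(\sum_{u=1}^L4^{-u}(m_i^{k-u})^2\Bigr)^{1/2},\qquad\text{so that }\|A\|\le\eta.$$

We have both $D_i^u\le2\cdot32^uQ_i$ and $D_i^u\le2\cdot2^uA_i$. Hence

$$W_u(D_i^u)^2\le4\cdot32^{-u}(32^uQ_i)^{2/3}(2^uA_i)^{4/3}=4\cdot2^{-u/3}Q_i^{2/3}A_i^{4/3}.$$

So (8) holds with $h_i=C_1A_i^{4/3}Q_i^{-1/3}$ for an absolute constant $C_1$, where $h_i=0$ if $Q_i=0$.

Choose

$$B=\Bigl\{i:\ h_i\le\frac{A_i^2}{80\eta^2}\Bigr\}.$$

Then $\sum_{i\in B}h_i\le\frac1{80}$. For $i\notin B$ we have $A_i^2Q_i<(80C_1\eta^2)^3$, and therefore

$$\sum_{i\notin B}h_i^3Q_i^2=C_1^3\sum_{i\notin B}A_i^4Q_i\le C\eta^8.$$

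Lemma 3.6 now gives

$$\|m^k\|\le\|Q\|\le C\bigl(K\alpha\sqrt n+\eta^2+K\eta^4\bigr)\le Cc^{-1/3}\eta\le\eta. \tag{20}$$

This completes (9).

For $t\le1$, (6) gives $\psi(t)\le(1-t)b(t)$. By (17) and Lemma 3.3(ii),

$$\Psi^-(v^k)\le9n\alpha+\eta^2+8p\eta^4\le Cc^{-1/3}n\le\tau/2.$$

Thus each loop has at most $\lceil T_0p\rceil$ iterations. □

A still steeper kernel gives the exponent $\frac12$, up to a doubly logarithmic factor, at the price of a higher power of $n$.

**Theorem 4.3** *Let a $P_*(\kappa)$-HLCP be given, under the assumptions of Section* 2. *Put $\bar\alpha=1/(c^2Kn)$. Run Algorithm* 1 *with the kernel $\psi_3$, $p=\bar\alpha^{-2}$, and*

$$\alpha=\begin{cases}\bar\alpha&\text{if }\min_iv_i\ge1-1/p,\\ 1/p&\text{otherwise.}\end{cases}$$

*Then all iterates are strictly feasible, and the number of iterations is*

$$\mathcal O\Bigl(n\sqrt{1+\kappa}\,\log(2\Lambda)\,\log\frac{n\mu^0}\epsilon\Bigr).$$

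*Proof* Put $\eta=1/(c\sqrt n)$. Divide the loop into phases, each consisting of one step of size $\bar\alpha$ and the steps of size $1/p$ that follow it. Consider a phase up to whose start the loop is $\eta$-regular. Renumber its steps from $0$, with $m^{-1}=0$.

Let $j^*$ be the first index with $2^{2^{j^*}}\ge1/\bar\alpha$, so that $1\le j^*=\mathcal O(\log(2\Lambda))$. For $0\le j\le j^*$ put

$$w_j=\min\{2^{2^j},1/\bar\alpha\},\qquad Q_i^{(j)}=\Bigl(\sum_{l=0}^jw_l^2(m_i^l)^2\Bigr)^{1/2}.$$

We show by induction that $\|Q^{(k)}\|\le\eta$ for every step $k\le j^*$ of the phase.

Suppose that $\|Q^{(k-1)}\|\le\eta$. If $k\ge1$, Lemma 3.5 gives $v_i^1\ge1-\bar\alpha-(m_i^0)^2$, and (17) applies to the later iterates. So the first half of (9) holds up to index $k$. By (18),

$$|f_i^j|\le\delta_j(v_i^j+5)+4(m_i^{j-1})^2\qquad(0\le j\le k),$$

where $\delta_0=\delta_1=\bar\alpha$ and $\delta_j=\bar\alpha^2$ for $j\ge2$.

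Apply Lemma 3.6 with $L=k$ and $W_u=w_{k-u}$. We have

$$\sum_jw_j\delta_j\le9\bar\alpha,\qquad w_j\le w_{j-1}^2,\qquad D_i^k\le Q_i^{(k-1)}\sum_{j<k}w_j^{-1}\le Q_i^{(k-1)}.$$

Hence (8) holds with $h=6Q^{(k-1)}$ and $\|\rho\|\le C\bar\alpha\sqrt n$. Since $\sum_ih_i\le6\sqrt n\,\eta=6/c$, we may take $B=I$. This gives

$$\|Q^{(k)}\|\le CK\bar\alpha\sqrt n=C\eta/c\le\eta,$$

which completes the induction and proves (9).

If the phase reaches step $j^*$, then $\|m^{j^*}\|^2\le\eta^2\bar\alpha^2\le1/(2p)$. By (17), the next iterate satisfies $\min_iv_i\ge1-1/p$. Thus a phase has at most $j^*+1$ steps.

At the start of every phase, $\Psi^-\le5n/p\le\tau/2$. Each loop therefore has at most $\lceil T_0/\bar\alpha\rceil$ phases. □

**Remark 4.4** Estimate (20) shows where the gain comes from. Applying (2) to the current step alone would give $\|m^k\|\le CK(\alpha\sqrt n+\eta^2)$. That requires $\eta=\mathcal O(1/K)$ and leads to a bound linear in $\kappa$. Including the preceding steps replaces $K\eta^2$ by $\eta^2+K\eta^4$, and the steep barrier removes the errors before the scaling has changed much. We do not claim that the exponents $\frac56$ and $\frac23$ are optimal, nor that these step sizes are efficient in practice.
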